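\documentclass{article}
\usepackage{fullpage,times,parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\T}{\top}

\title{\textbf{The Stability of Fine-Tuning Is Governed by\\ Information per Neuron}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two fine-tuning runs can fit the same training set and still perform differently on new data. The PAC-Bayes bound excludes this only when the sample size $n$ exceeds the information $K$ that training writes into the weights. We prove that for deep networks of width $h$ the relevant quantity is the information per neuron, $\kappa=1+K/h$. Consider a fully connected network of any fixed depth, with a bounded Lipschitz activation and bounded spectral norms. Take a Gaussian prior centered at pre-trained matrices of squared Frobenius norm at most $k$. For every posterior, the gap between training and test loss is $\tilde O(\sqrt{(k+\kappa)\kappa/n})$, in place of the classical $\sqrt{K/n}$. The width does not otherwise appear, even in logarithms, and no smoothness or linearization is used. As a consequence, rank-$r$ tuning of a model that consists of such matrices plus a Gaussian bulk needs $\tilde O((k+r)r/\epsilon^2)$ examples, although it trains order $hr$ parameters. Both bounds are optimal up to sub-polynomial factors. The proof rests on a width reduction theorem: every posterior can be imitated at width $m$, with error $\tilde O(m^{-1/2})$ and no increase in the information per neuron.
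\end{abstract}

\section{Introduction}

Fine-tuning adapts a very large network to a small data set, and its outcome can be unstable. Runs that differ only in their random seed may reach clearly different test scores \cite{dodge,mosbach}. Fu, So and Collier \cite{fu} asked which quantities control this effect. They proved stability bounds for two tractable models, a strongly convex quadratic approximation of the loss and a linear head on a frozen encoder. This leaves the basic question about the network itself. How many examples guarantee that runs which do equally well on the training set also do equally well on new data?

The standard general answer is the PAC-Bayes bound \cite{mcallester,dziugaite}. If the law of the trained weights has Kullback--Leibler divergence $K$ from a prior, then training and test loss differ by about $\sqrt{K/n}$ at most. Parameter counting and compression bounds are of the same kind. For wide networks this answer is weak. Under a Gaussian prior with the usual variance $1/h$, the output fluctuates by only about $h^{-1/2}$, so moving even one prediction by a constant costs $K$ of order $h$. The bound therefore says nothing until $n$ exceeds the width.

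\begin{table}[t]
\centering\small
\begin{tabular}{lccc}
\toprule
\textbf{Setting} & \textbf{Classical bound} & \textbf{This paper} & \textbf{Statement}\\
\midrule
Any posterior with divergence $K$ & $K$ & $(k+\kappa)\kappa$, \ $\kappa=1+K/h$ & Theorem~\ref{thm:main}\\
All rank-$r$ updates & $hr$ & $(k+r)r$ & Theorem~\ref{thm:lora}\\
Lower bound for rank-$r$ updates & -- & $(k+r)^{1-o(1)}r$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{Number of examples, in units of $\epsilon^{-2}$, for a gap $\epsilon$ between training and test loss. Logarithms and the dependence on depth, spectral norms and prior scale are suppressed.}
\label{tab:compare}
\end{table}

We show that this dependence on the width can be removed, and we determine what replaces it (Table~\ref{tab:compare}). The sample size is a product of two numbers. One is the information per neuron $\kappa$. The other is an effective width $k+\kappa$, where $k$ measures the structured part of the pre-trained matrices. The Gaussian part of the weights has full rank, yet it adds only a constant to the effective width. The result holds at every depth and for non-smooth activations, and the hidden features may change by a constant amount during training.

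The proof replaces the wide network by a narrow one. Sampling neurons is enough for a matrix of small Frobenius norm. It fails for a Gaussian matrix, because the inputs of the next layer then change by a constant. We prove that, after a suitable rotation, this large change is nearly invisible to every Lipschitz function of the next layer, even when the Gaussian matrix has been trained.

The paper makes three contributions. (1) It proves a PAC-Bayes bound for deep networks in which the divergence is divided by the width. (2) It determines, up to sub-polynomial factors, the sample size at which low-rank tuning becomes stable for all seeds and optimizers. (3) It gives a comparison inequality for trained Gaussian layers and a width reduction theorem, from which the upper bounds follow.

\section{Theoretical Analysis}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $C,c$ for positive absolute constants that may change from line to line. A network of depth $L\ge2$ and width $h$ has parameters $\theta=(W_1,\dots,W_L)$, where $W_1\in\R^{h\times d}$, $W_L\in\R^{1\times h}$, and the other matrices are $h\times h$. It computes
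\begin{equation}\label{eq:net}
f_\theta(x)=W_L\,\phi_h\bigl(W_{L-1}\cdots\phi_h(W_1x)\bigr),\qquad \phi_h(z)=h^{-1/2}\phi(\sqrt h\,z).
\end{equation}
The activation $\phi:\R\to[-1,1]$ is any $1$-Lipschitz function, applied coordinatewise. Examples are $\tanh$ and the clipped ReLU. In this scaling a neuron receives an input of order one under standard initialization, and every hidden feature vector has norm at most one. For $\rho\ge1$, let $\Theta_\rho$ be the set of parameters with $\|W_l\|\le\rho$ for all $l\ge2$.

The prior $P$ is the law of
\[
W_l=M_l+\sigma h^{-1/2}G_l,\qquad l=1,\dots,L.
\]
Here $0<\sigma\le1$, the $G_l$ have independent standard Gaussian entries, and the $M_l$ are fixed matrices. We let $k$ be any number with $\|M_l\|_F^2\le k$ for $2\le l\le L-1$. When the $M_l$ have spectral norm one, $k$ is a bound on their stable rank.

The training set $S$ consists of $n$ independent examples $(x_i,y_i)$ from a distribution $\DD$. The loss $\ell(\cdot,y)$ is $1$-Lipschitz with values in $[0,1]$. The training and test losses of $f_\theta$ are $\LL_S(\theta)$ and $\LL_\DD(\theta)$. Throughout, $\lambda=\log(2Ln)$.

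An activation bounded by $b\ge1$ is handled by passing to $\phi(bz)/b$, $x/b$ and $\ell(bf,y)/b$. This multiplies the upper bounds on the gap by $b$. In particular, they cover ReLU networks whose activations are at most $b$ or are clipped there.

\subsection{Stability Analysis for Full Fine-Tuning}

Distant parameters can compute the same function, so we measure stability through performance and not through the parameter distance used in \cite{fu}.

\begin{definition}[Gap]
The gap of $\theta$ is $\gap(\theta)=|\LL_\DD(\theta)-\LL_S(\theta)|$.
\end{definition}

Fix $S$, and let $Q$ be the law of the output of a training algorithm over its random seed. We call $Q$ the posterior. Two independent runs $\theta,\theta'\sim Q$ satisfy
\begin{equation}\label{eq:seeds}
\E|\LL_\DD(\theta)-\LL_\DD(\theta')|\le\E|\LL_S(\theta)-\LL_S(\theta')|+2\,\E_{\theta\sim Q}\gap(\theta).
\end{equation}
The first term on the right is visible during training. The gap bounds the remaining instability.

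\begin{theorem}[Stability Bound from Information per Neuron]\label{thm:main}
Let $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, every distribution $Q$ on $\Theta_\rho$ satisfies
\[
\E_{\theta\sim Q}\gap(\theta)\le CL^2\rho^L\lambda^8\sqrt{\frac{(1+k+\sigma^2\kappa)\,\kappa}{n}}+C\sqrt{\frac{\log(2/\delta)}{n}},
\qquad \kappa=1+\frac{\KL(Q\|P)}{h}.
\]
\end{theorem}

Appendix~\ref{app:main} gives the proof. The theorem makes no assumption on the inputs or on how $Q$ was produced. Write $K=\KL(Q\|P)$ and suppose $K\ge h$. Apart from the prefactor, the classical sample size $K$ is multiplied by $(1+k+\sigma^2\kappa)/h$, the ratio of effective to actual width. For a centered prior with $\sigma=1$ the sample size becomes $K^2/h^2$. This improves on $K$ whenever training writes a small fraction of a nat per weight.

Two examples show how the theorem applies. First, let $M$ be any pre-trained model, and suppose that full fine-tuning ends at Frobenius distance $R$ from it. Add Gaussian noise of variance $\sigma^2/h$ to the result and condition on $\Theta_\rho$. If this event has probability at least $1/2$, then $\kappa\le3+R^2/\sigma^2$. The distance from the pre-trained weights, which is the central quantity in \cite{fu}, thus controls the noisy network without a quadratic approximation. Second, consider the Gibbs posterior $dQ\propto e^{-\beta h\LL_S}\mathbf 1_{\Theta_\rho}\,dP$, whose inverse temperature is of the order needed to change the predictions. If $P(\Theta_\rho)\ge1/2$, then $\kappa\le2+\beta$. In both examples the classical bound grows like $\sqrt h$, while Theorem~\ref{thm:main} depends on the size of the model only through $k$.

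\subsection{Stability Analysis for Low-Rank Tuning}

We next treat low-rank adaptation \cite{hu}, with no noise added to the result. We model the pre-trained network as a draw $\theta_0=(W_1^0,\dots,W_L^0)\sim P$, independent of the downstream data. This is a structured part plus a random bulk, an idealization of the spectra observed in trained networks \cite{thamm}. For an integer $r\ge1$, let
\[
\UU_r(\theta_0)=\bigl\{\theta\in\Theta_\rho:\ \operatorname{rank}(W_l-W_l^0)\le r\ \text{ and }\ \|W_l-W_l^0\|_F\le\rho\sqrt r\ \text{ for all }l\bigr\}.
\]
The Frobenius constraint holds for every rank-$r$ update of spectral norm at most $\rho$. The update may depend on $\theta_0$ and $S$ in any way. A supremum over the empty set is read as zero.

\begin{theorem}[Stability Bound for Low-Rank Tuning]\label{thm:lora}
Suppose that $d\le h$ and that $\|x\|\le1$ almost surely. For a constant $C_L$ that depends only on $L$,
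\[
\E_{\theta_0,S}\ \sup_{\theta\in\UU_r(\theta_0)}\gap(\theta)\le C_L\,\rho^{L+2}\sigma^{-1}\lambda^9\sqrt{\frac{(k+r)\,r}{n}} .
\]
\end{theorem}

This is proved in Appendix~\ref{app:lora}. The bound is uniform over $\UU_r(\theta_0)$, so it covers all seeds, data orders and optimizers at once. One might hope to remove the factor $k+r$ as well. The next theorem shows that it is needed already at depth three.

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
Let $L=3$, $\phi(z)=\min\{\max\{z,0\},1\}$ and $h\ge k+r$, with $k+r$ sufficiently large. There are a dimension $d\le h$, a number $\rho=(k+r)^{o(1)}$, matrices with $\|M_l\|_F^2\le k$, and a set of
\[
T\ge(k+r)^{1-o(1)}\,r
\]
inputs in the unit ball with the following property. With probability at least $1/2$ over $\theta_0$, every labeling $y$ of these inputs by $\pm1$ is realized by some $\theta\in\UU_r(\theta_0)$ with $y(x)f_\theta(x)\ge1$ on all of them. Consequently, for a suitable loss and distribution and for every $n$,
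\[
\E_{\theta_0,S}\ \sup_{\theta\in\UU_r(\theta_0)}\gap(\theta)\ge c\min\bigl\{1,\sqrt{T/n}\bigr\}.
\]
The $o(1)$ terms tend to zero as $k+r\to\infty$, uniformly in the other parameters.
\end{theorem}

The construction is in Appendix~\ref{app:lower}. Theorem~\ref{thm:lora} is deduced from Theorem~\ref{thm:main}, so for fixed $\sigma$ neither can be improved by a polynomial factor. The lower bound also exhibits the instability directly. Take the uniform distribution on the $T$ inputs, with all labels $+1$ and $n\le T/2$. Then two rank-$r$ updates have zero training loss, while one has test loss $0$ and the other at least $1/2$.

\section{Methods}

Theorem~\ref{thm:main} comes from two structural results. The first concerns a single Gaussian layer, and the second applies it to each layer in turn.

\subsection{Comparison of Trained Gaussian Layers}

Consider two families of feature vectors $a_1,\dots,a_t$ and $\hat a_1,\dots,\hat a_t$ in the same Euclidean space. Put $A=t^{-1/2}[a_1,\dots,a_t]$ and $\hat A=t^{-1/2}[\hat a_1,\dots,\hat a_t]$.

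\begin{definition}[Close Families]\label{def:close}
The two families are $\tau$-close if $\|\hat A-A\|\le\tau$ and
\begin{equation}\label{eq:close}
\bigl|\,\|\hat a_i-\hat Au\|-\|a_i-Au\|\,\bigr|\le\tau(1+\|u\|)\qquad\text{for all }i\le t\text{ and }u\in\R^t .
\end{equation}
\end{definition}

Closeness allows every distance $\|\hat a_i-a_i\|$ to be of order one. We will see that keeping about $\tau^{-2}$ random neurons, and then rotating, produces a $\tau$-close family.

\begin{theorem}[Layer Comparison]\label{thm:layer}
Let $h^{-1/2}\le\tau\le1/2$ and $\delta\in(0,1)$, and let $(a_i)$, $(\hat a_i)$ be $\tau$-close with $\|a_i\|\le1$. There is a set $I\subseteq\{1,\dots,t\}$ with $|I|\ge(1-\delta)t$ for which the following holds. If $\Phi_i:\R^h\to\R$ are $1$-Lipschitz and $G$ is a random matrix with $h$ rows whose law has divergence at most $K$ from the standard Gaussian law, then
\[
\Bigl(\E\,\frac1t\sum_{i\in I}\bigl|\Phi_i(Ga_i)-\Phi_i(G\hat a_i)\bigr|^2\Bigr)^{1/2}\le\frac{C\log^3(1/\tau)}{\delta}\;\tau\sqrt{h+K}.
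\]
\end{theorem}

The Lipschitz property alone gives $C\sqrt{h+K}$, so the gain is the factor $\tau$. The proof, in Appendix~\ref{app:layer}, moves $a_i$ to $\hat a_i$ through logarithmically many rotations. The $j$th rotation has length about $\tau2^{j/2}$. Over the different $i$, these rotations are spread across about $2^j$ directions, so only a fraction $2^{-j}$ of the information $K$ can act on a typical one. The growth in length and the dilution of information cancel.

\subsection{Width Reduction}

Keep each neuron independently with probability $m/h$. Restrict the structured matrices to the kept neurons and rescale them. Rotate the Gaussian matrices before restricting them, so that Theorem~\ref{thm:layer} applies. The result is a network of expected width $m$.

\begin{theorem}[Width Reduction]\label{thm:width}
Fix inputs $x_1,\dots,x_t$ with $t\le n$, and a real number $m$ with $1\le m\le\min\{h,n\}$. There is a distribution $\pi$ on $\R^t$ with the following property. For every $Q$ on $\Theta_\rho$ with $\KL(Q\|P)\le K$, one can couple $\theta\sim Q$ with a random vector $\hat f\in\R^t$ so that
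\[
\KL\bigl(\mathrm{law}(\hat f)\,\|\,\pi\bigr)\le\frac mh K
\qquad\text{and}\qquad
\frac1t\sum_{i=1}^t\Pr\Bigl(|f_\theta(x_i)-\hat f_i|>\Gamma\sqrt{\frac{1+k+\sigma^2\kappa}{m}}\Bigr)\le\frac1{10},
\]
where $\kappa=1+K/h$ and $\Gamma=CL^2\rho^L\lambda^{9/2}$.
\end{theorem}

Appendix~\ref{app:width} contains the proof. The distribution $\pi$ is the law of the outputs of an untrained narrow network. It does not depend on $Q$, because the Gaussian prior is invariant under rotations. The theorem explains the form of our bounds. Accuracy $\epsilon$ requires about $(k+\kappa)/\epsilon^2$ neurons, and each of them carries at most $\kappa$ nats.

\section{Related Works}

The stability of fine-tuning was studied empirically in \cite{dodge,mosbach} and theoretically in \cite{fu}. Sun and Raskutti \cite{sun} analyze fine-tuning by linearizing around the pre-trained weights. PAC-Bayes and compression bounds for networks \cite{dziugaite,neyshabur,arora}, including those for language models \cite{aghajanyan,lotfi}, charge the total divergence or description length. Audibert and Bousquet \cite{audibert} combine PAC-Bayes bounds with chaining in an abstract setting. The closest precedent for Theorem~\ref{thm:main} is the mean-field analysis of one hidden layer, where the divergence of a single neuron bounds the Rademacher complexity \cite{chen}. There the output is linear in the law of a neuron, which is no longer true with a second hidden layer.

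Norm-based bounds form a second line of work. The bound of Bartlett, Foster and Telgarsky \cite{bartlett} allows reference matrices, and gives order $hr$ for the updates in Theorem~\ref{thm:lora}. The size-independent bounds of \cite{golowich,frobop} involve the Frobenius norms of the whole weight matrices, which are at least of order $\sigma\sqrt h$ here. Suzuki, Abe and Nishimura \cite{suzuki} compress layers under spectral decay assumptions, which we do not make. Nagarajan and Kolter \cite{nagarajan} asked for width-free bounds near a random initialization and proved one for linear networks. For one hidden layer, such bounds appear in \cite{dg24,magen,lei}, in some cases with a logarithm of the width. The deep bound of Daniely and Granot \cite{dg19} requires a very smooth activation and carries the squared input norm, which corresponds to $h$ in the scaling \eqref{eq:net}.

Several ingredients of our proofs are borrowed. These are the Maurey--Pisier rotation argument \cite{pisier}, the geometric Brascamp--Lieb inequality \cite{ball,barthe}, matrix concentration \cite{tropp}, and the entropy theorem of Mendelson and Vershynin \cite{mv}. Lemma~\ref{lem:pin} is a potential argument in the spirit of correlation rounding \cite{barak}. In the lower bound, the fixed weights supply an address and the update supplies the labels, as in the construction of Magen and Shamir \cite{magen} for general Lipschitz maps. We implement this with local decoding of Reed--Muller codes \cite{yekhanin}. Locally decodable codes were linked to failures of uniform convergence by Bri\"et, Dvir and Gopi \cite{briet}.

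\section{Conclusion}

For deep networks under a Gaussian prior, the sample size that makes fine-tuning stable is the information per neuron times an effective width. This holds for every posterior, gives the rate $n^{-1/2}$ without smoothness, and is optimal up to sub-polynomial factors.

The analysis has limits. It covers fully connected networks with bounded activations, and we do not know whether the same bound holds for unclipped ReLU, residual connections or attention. The prefactor is exponential in the depth when $\rho>1$, and we make no claim that it is numerically small. Finally, the theorems control the second term in \eqref{eq:seeds}. They do not say when an optimizer will reach a small training loss.

\clearpage
\appendix
\begin{center}{\LARGE\textbf{Appendix}}\end{center}
\renewcommand{\thesection}{A.\arabic{section}}

Appendices~\ref{app:layer} and \ref{app:width} do not depend on the earlier ones. We use the Donsker--Varadhan inequality and its standard consequence for events,
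\begin{equation}\label{eq:dv}
\E_QX\le\KL(Q\|P)+\log\E_Pe^X,\qquad Q(\mathcal B)\le\frac{\KL(Q\|P)+\log2}{\log(1/P(\mathcal B))},
\end{equation}
which hold for any two probability measures. A subspace and the orthogonal projection onto it are denoted by the same letter.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Lemma~\ref{lem:fat} turns width reduction into a bound on shattering. Lemma~\ref{lem:tail} converts that bound into a tail estimate under the prior, and a change of measure then gives the theorem.

A set $\mathcal F\subseteq[0,1]^n$ $\gamma$-shatters a set $I$ of coordinates if there are levels $(\beta_i)_{i\in I}$ such that, for every $s\in\{\pm1\}^I$, some $F\in\mathcal F$ has $s_i(F_i-\beta_i)\ge\gamma$ on $I$. Let $\fat_\gamma(\mathcal F)$ be the largest size of such a set. By \cite[Theorem 1]{mv}, for $0<\epsilon<1$, every subset $\mathcal N\subseteq\mathcal F$ that is $\epsilon$-separated in the norm $n^{-1/2}\|\cdot\|$ satisfies
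\begin{equation}\label{eq:mv}
\log|\mathcal N|\le C\,\fat_{c\epsilon}(\mathcal F)\log(2/\epsilon).
\end{equation}

Fix $n$ examples, and let $F(\theta)\in[0,1]^n$ be the vector of losses of $f_\theta$. The \emph{pattern} of $\theta$ on $I$ is $(\lfloor nF_i(\theta)\rfloor)_{i\in I}$. For an integer $N>h$, put $B=N(1+2\log(n+1))\le3\lambda N$. Call $\theta\in\Theta_\rho$ \emph{$N$-typical} if, for every $I$ with $|I|\le N$, the set of parameters in $\Theta_\rho$ that share its pattern on $I$ has prior probability at least $e^{-B}$. There are at most $(n+1)^{2N}$ pairs of such a set $I$ and a pattern. Hence
\begin{equation}\label{eq:atyp}
P(\theta\in\Theta_\rho\text{ and }\theta\text{ is not $N$-typical})\le e^{-N}.
\end{equation}
Let $\mathcal F_N$ be the set of loss vectors of $N$-typical parameters. With $\Gamma$ from Theorem~\ref{thm:width}, define
\[
V_N=C\,\Gamma^2\lambda^2\,(1+k+\sigma^2N/h)\,N/h .
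\]

\begin{lemma}\label{lem:fat}
If $0<\gamma\le1$ and $V_N/\gamma^2<N$, then $\fat_\gamma(\mathcal F_N)\le V_N/\gamma^2$.
\end{lemma}

\begin{proof}
Subsets of shattered sets are shattered. It therefore suffices to show that a shattered set $I$ of size $t\le N$ has $t\le V_N/\gamma^2$. We may assume $\gamma\ge2/n$, since otherwise $V_N/\gamma^2\ge n$. Put
\[
m=4\Gamma^2\bigl(1+k+\sigma^2(1+B/h)\bigr)/\gamma^2\ge1 .
\]
The constant in $V_N$ is chosen so that $4mB/h\le V_N/\gamma^2$. If $m>\min\{h,n\}$, then $t\le\min\{N,n\}\le mB/h$ and we are done. Otherwise, let $\pi$ be given by Theorem~\ref{thm:width} for the inputs indexed by $I$.

For $s\in\{\pm1\}^I$, choose an $N$-typical parameter that realizes $s$. Let $Q_s$ be $P$ conditioned on lying in $\Theta_\rho$ and having the same pattern on $I$. Then $\KL(Q_s\|P)\le B$. Under $Q_s$ we have $s_i(F_i(\theta)-\beta_i)>\gamma-1/n\ge\gamma/2$ for all $i\in I$.

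Let $\hat f$ be coupled with $Q_s$ as in Theorem~\ref{thm:width}, and let $\hat s_i\in\{\pm1\}$ be the sign of $\ell(\hat f_i,y_i)-\beta_i$. The error threshold in that theorem equals $\gamma/2$, so $\E\langle s,\hat s\rangle\ge0.8\,t$. By \eqref{eq:dv},
\[
0.8\,t\le mB/h+\log\E_\pi e^{\langle s,\hat s\rangle}.
\]
Average over a uniform $s$. Neither $\pi$ nor the map $\hat f\mapsto\hat s$ depends on $s$, so Jensen's inequality bounds the average of the last term by $t\log\cosh1\le t/2$. Thus $t\le4mB/h$.
\end{proof}

Let $\varepsilon$ be uniform on $\{\pm1\}^n$, and put $X=\langle\varepsilon,F(\theta)\rangle/n$.

\begin{lemma}\label{lem:tail}
Let $u_N=C\lambda^{3/2}\sqrt{V_N/n}$. There is a set $\mathcal E_N$ of sign vectors, of probability at most $1/n$, such that for $\theta\sim P$ independent of $\varepsilon$,
\[
\Pr\bigl(\varepsilon\notin\mathcal E_N,\ \theta\in\Theta_\rho,\ X>u_N\bigr)\le2e^{-N}.
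\]
\end{lemma}

\begin{proof}
By \eqref{eq:atyp} we may assume that $\mathcal F_N$ is nonempty. Put $\epsilon_0=C\sqrt{V_N/N}$ and $\epsilon_1=\max\{\epsilon_0,n^{-1/2}\}$. By Lemma~\ref{lem:fat} and \eqref{eq:mv}, for $\epsilon_1\le\epsilon<1$ the $\epsilon$-separated subsets of $\mathcal F_N$ have log-cardinality at most $C\lambda V_N/\epsilon^2$.

Let $\mathcal N$ be a maximal $\epsilon_1$-separated subset, or a single point of $\mathcal F_N$ if $\epsilon_1\ge1$. Put $Z=\max_{v\in\mathcal N}\langle\varepsilon,v\rangle/n$. Dudley's inequality gives
\[
\E Z\le\frac C{\sqrt n}\int_0^1\frac{\sqrt{\lambda V_N}}{\max\{\epsilon,\epsilon_1\}}\,d\epsilon\le C\lambda^{3/2}\sqrt{V_N/n}.
\]
By McDiarmid's inequality, $\mathcal E_N=\{Z>\E Z+\sqrt{2\lambda/n}\}$ has probability at most $1/n$.

For an $N$-typical $\theta$, write $F(\theta)=v+w$ with $v\in\mathcal N$ and $\|w\|\le\epsilon_1\sqrt n$. If $\epsilon_1=n^{-1/2}$, then $\langle\varepsilon,w\rangle/n\le n^{-1/2}$. If $\epsilon_1=\epsilon_0$, Hoeffding's inequality gives $\langle\varepsilon,w\rangle/n\le\epsilon_0\sqrt{2N/n}=C\sqrt{V_N/n}$, except with probability $e^{-N}$. Adding \eqref{eq:atyp} proves the lemma.
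\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $K\ge0$, put $\kappa=1+K/h$, and write $\psi(\kappa)=\sqrt{(1+k+\sigma^2\kappa)\kappa/n}$. For each $\varepsilon$, let $Q_\varepsilon$ be any distribution on $\Theta_\rho$ with $\KL(Q_\varepsilon\|P)\le K$. Draw $\varepsilon$ and then $\theta\sim Q_\varepsilon$. This joint law has divergence at most $K$ from the product law in Lemma~\ref{lem:tail}.

Put $N_j=2^j(h+\lceil K\rceil+1)$ and $u=u_{N_0}$. Then $u_{N_j}\le2^ju$ and $n^{-1/2}\le u\le CL^2\rho^L\lambda^7\psi(\kappa)$. By Lemma~\ref{lem:tail} and \eqref{eq:dv},
\[
\Pr(X>2^ju)\le\frac1n+\frac{K+\log2}{N_j-\log2}\le\frac1n+2^{1-j}.
\]
Since $X\le1$,
\[
\E X\le u+\sum_{j\ge0:\ 2^ju<1}2^ju\Bigl(\frac1n+2^{1-j}\Bigr)\le C\lambda u .
\]
So the functions $(x,y)\mapsto\E_{\theta\sim Q}\,\ell(f_\theta(x),y)$, with $Q$ on $\Theta_\rho$ and $\KL(Q\|P)\le K$, have Rademacher complexity at most $CL^2\rho^L\lambda^8\psi(\kappa)$ on every sample.

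Apply symmetrization and McDiarmid's inequality to this class for $K=2^jh$, $j\ge0$, with failure probability $2^{-j-1}\delta$. The extra term $C\sqrt{j/n}$ is absorbed by $\psi(2^j)$. This proves the stated bound for $|\E_Q(\LL_\DD-\LL_S)|$, simultaneously for all $Q$.

Finally, split $Q=p_+Q_++p_-Q_-$ according to whether $\LL_\DD\ge\LL_S$. Then
\[
p_+\KL(Q_+\|P)+p_-\KL(Q_-\|P)\le\KL(Q\|P)+\log2 .
\]
Apply the bound to $Q_+$ and $Q_-$ and average. The function $\psi$ is increasing and concave, and $\psi(\kappa+1)\le2\psi(\kappa)$, so the theorem follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:lora}}\label{app:lora}

We discretize the updates and regard the law of the worst update as a posterior.

\begin{proof}
We may assume $r\le n$, since otherwise the bound exceeds one. Put $\zeta=1/(nL(2\rho)^L)$. An admissible update of one layer is a product of two matrices, each with at most $hr$ entries and Frobenius norm at most $\rho\sqrt r$. By the volumetric bound for Euclidean balls, the admissible tuples of updates contain a net $\mathcal N$, of Frobenius precision $\zeta$ in each layer, with
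\[
\log|\mathcal N|\le2Lhr\log(C\rho^2r/\zeta)\le C_L\,hr\lambda\rho^2 .
\]
Rounding the update of $\theta\in\UU_r(\theta_0)$ to $\mathcal N$ gives a parameter in $\Theta_{2\rho}$. The input of every layer has norm at most one, so the output changes by at most $1/n$.

Let $\Omega$ be the event that $\theta_0+\Delta\in\Theta_{2\rho}$ for some $\Delta\in\mathcal N$. Outside $\Omega$ the set $\UU_r(\theta_0)$ is empty, so we may assume $P(\Omega)\ge1/n$. Fix $S$. On $\Omega$, choose the parameter of largest gap among these points $\theta_0+\Delta$, and let $Q_S$ be its law given $\Omega$. Then
\[
\E_{\theta_0}\sup_{\theta\in\UU_r(\theta_0)}\gap(\theta)\le\frac2n+\E_{\theta\sim Q_S}\gap(\theta).
\]
Let $P_\Delta$ be the translate of $P$ by $\Delta$. As measures, $Q_S\le n\sum_{\Delta\in\mathcal N}P_\Delta$. Moreover,
\[
\E_P(dP_\Delta/dP)^2=\exp\Bigl(\frac h{\sigma^2}\sum_l\|\Delta_l\|_F^2\Bigr)\le\exp(hLr\rho^2/\sigma^2).
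\]
Jensen's inequality and the triangle inequality in $L_2(P)$ give
\[
\KL(Q_S\|P)\le\log\E_P(dQ_S/dP)^2\le2\log(n|\mathcal N|)+hLr\rho^2/\sigma^2 .
\]
Hence $\kappa\le C_L\,r\lambda\rho^2/\sigma^2$. Apply Theorem~\ref{thm:main} with $2\rho$ in place of $\rho$ and $\delta=1/(2n)$, and take the expectation over $S$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first build a code whose message bits are parities along lines and whose codewords have a bounded Fourier transform. We then decode it with two hidden layers.

Let $q\ge4$ be a power of two, let $\nu\ge2$, and put $N=q^\nu$. Let $\chi:\F_q\to\{\pm1\}$ be a nontrivial additive character. The matrix $H_{z\omega}=N^{-1/2}\chi(z\cdot\omega)$, indexed by $z,\omega\in\F_q^\nu$, is symmetric and orthogonal.

\begin{lemma}\label{lem:code}
Suppose $N\le2^{q-2}$. There are $D\ge N/(q\nu^\nu)$ points $p_1,\dots,p_D\in\F_q^\nu$ such that, for every $y\in\{\pm1\}^D$, some $g:\F_q^\nu\to\{\pm1\}$ satisfies
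\[
\|Hg\|_\infty\le q\qquad\text{and}\qquad\prod_{\alpha\in\F_q}g(z+\alpha p_i)=y_i\quad\text{for all }z,i .
\]
\end{lemma}

\begin{proof}
The homogeneous polynomials of degree $q-1$ in $\nu$ variables form a space of dimension $D=\binom{q+\nu-2}{\nu-1}\ge N/(q\nu^\nu)$. Each is determined by its values on $\F_q^\nu$. So there are $D$ points $p_i$ at which the values can be prescribed freely. Choose such a polynomial $A$ with $\chi(A(p_i))=y_i$. Let $B$ be a uniformly random polynomial of degree at most $q-2$, and put $g=\chi(A+B)$.

In $\F_q$, the sum $\sum_\alpha\alpha^j$ is $0$ for $0\le j\le q-2$ and is $1$ for $j=q-1$. The coefficient of $\alpha^{q-1}$ in $(A+B)(z+\alpha p_i)$ is $A(p_i)$. This proves the product identity for every $B$.

By interpolation, the values of $B$ at any $q-1$ distinct points are independent and uniform. Thus the moment of order $q-2$ of each coordinate of $Hg$ is the same as for independent signs. Khintchine's inequality gives $\E\|Hg\|_\infty^{q-2}\le Nq^{(q-2)/2}\le q^{q-2}$, so some $B$ works.
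\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{A decoder of width $h_0=4qN$.} Put $r_0=\min\{r,N\}$ and $\mu_i(\alpha,\omega)=\chi(\alpha\,p_i\cdot\omega)$. Use the $T=Dr_0$ unit vectors
\[
x_{ij}=2^{-1/2}\bigl(\mu_i/\sqrt{qN},\ e_j\bigr)\in\R^{qN+r_0},\qquad i\le D,\ j\le r_0,
\]
where $e_j$ is a standard basis vector. Given labels $y_{ij}$, let $g_j$ encode $(y_{ij})_{i\le D}$ as in Lemma~\ref{lem:code}. Put $w_j=Hg_j/q$, which has entries in $[-1,1]$.

The first hidden layer has a neuron for each $(\alpha,\omega)$ and each pair of signs $(s,s')$. On $x_{ij}$ this neuron outputs
\[
\phi\bigl(\tfrac12(s\,\mu_i(\alpha,\omega)+s'\,w_j(\omega))\bigr).
\]
In the scaling \eqref{eq:net}, its weight matrix is a sum of two parts. The \emph{address part} reads $\mu_i$, has spectral norm at most one, and does not depend on the labels. The \emph{code part} has at most $r_0$ nonzero columns, each of norm at most one.

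For fixed $(\alpha,\omega)$, the four outputs sum to $1$, and their sum with coefficients $ss'$ is $\mu_i(\alpha,\omega)w_j(\omega)$. Applying $qH$ in the variable $\omega$ turns these products into the numbers $g_j(z+\alpha p_i)$. Therefore the count
\[
U(z)=\#\{\alpha:\ g_j(z+\alpha p_i)=-1\}
\]
and the constant $1$ are fixed linear functions of the first hidden layer. By Lemma~\ref{lem:code}, $(-1)^{U(z)}=y_{ij}$ for every $z$.

The second hidden layer has a neuron $\phi\bigl((U(z)-u+1)/(q+1)\bigr)$ for each $z$ and each $u\in\{0,\dots,q\}$, and is padded with zero neurons. For integers $0\le U\le q$,
\[
(-1)^U=\sum_{u=0}^q v_u\max\{U-u+1,0\},\qquad v_0=1,\quad v_1=-3,\quad v_u=4(-1)^u\ \ (u\ge2).
\]
The head forms this combination and averages over $z$, so the output is $y_{ij}$. No argument of $\phi$ exceeds one.

The second matrix and the head do not depend on the labels. The second matrix is composed of copies of $H$, sums of $O(q)$ terms, $O(q)$-fold copying, and scalars of size $O(q)$. The head has $(q+1)N$ entries of size at most $4(q+1)\sqrt{h_0}/N$. Both therefore have spectral norm $q^{O(1)}$.

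\emph{Width $h$ and the Gaussian bulk.} Suppose $h\ge h_0$. Replicate each neuron $\lfloor h/h_0\rfloor$ times, let the next layer average the copies, and pad with zero neurons. This gives a network $(W_1^*,W_2^*,W_3^*)$ of width $h$ with the same outputs. Ranks and first-layer norms do not increase, and the other norms grow by a factor of at most $\sqrt2$. Let $R=q^{O(1)}\ge3$ bound $\|W_2^*\|$ and $\|W_3^*\|$. Put $\Lambda=16R^2$ and $\rho=2\Lambda R$.

Replace the inputs by $x_{ij}/\Lambda^2$. Since $\phi(z/\Lambda)=\phi(z)/\Lambda$ for $z\le1$, the network with weights $\Lambda W_l^*$ has first-layer features of norm at most $1/\Lambda$ and outputs $\Lambda y_{ij}$. Now add the matrices $\sigma h^{-1/2}G_l$. With probability at least $1-3e^{-h/2}\ge1/2$, all three have norm at most $3$. On that event, for every labeling, the changes in the two hidden layers and in the output are at most
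\[
3\Lambda^{-2},\qquad \rho\cdot3\Lambda^{-2}+3\Lambda^{-1}\le7R/\Lambda,\qquad \rho\cdot7R/\Lambda+3\le15R^2 .
\]
The perturbed network thus has margin at least one and lies in $\Theta_\rho$.

\emph{Choice of parameters.} We have $\rho^2h_0\le q^{\nu+C_0}$ for an absolute constant $C_0$. Take $\nu=\lceil\sqrt{\log(k+r)}\rceil$, and let $q$ be the largest power of two with $q^{\nu+C_0}\le(k+r)/2$. Then $\log q=(1+o(1))\sqrt{\log(k+r)}$. It follows that $N\le2^{q-2}$, $d\le h_0\le h$, $\rho=(k+r)^{o(1)}$ and $T\ge(k+r)^{1-o(1)}r$.

Each $\Lambda W_l^*$ has rank at most $h_0$ and squared Frobenius norm at most $\rho^2h_0\le\max\{k,r\}$. If $k\ge r$, let the update be the code part of $\Lambda W_1^*$ and let $M$ be everything else. If $k<r$, let $M=0$ and let the updates be the whole matrices $\Lambda W_l^*$. In both cases the network belongs to $\UU_r(\theta_0)$.

\emph{The gap.} Let $\ell(f,y)$ be $(1-yf)/2$ clipped to $[0,1]$. Draw the input uniformly from the $T$ points and the label independently and uniformly. Then $\LL_\DD\equiv1/2$. Let $Y_x$ be the sum of the training labels at $x$. The network that realizes the majority labels has gap $\sum_x|Y_x|/(2n)$. With $a=n/T$, we have $\E Y_x^2=a$ and $\E Y_x^4\le a+3a^2$. H\"older's inequality gives $\E|Y_x|\ge a/\sqrt{1+3a}$. The expected gap of this network is therefore at least $\frac12(1+3n/T)^{-1/2}$.
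\end{proof}

\section{Proof of Theorem~\ref{thm:layer}}\label{app:layer}

Three lemmas prepare the proof. Lemma~\ref{lem:radial} shows that close families have nearly the same distances to any low-dimensional subspace. Lemma~\ref{lem:pin} finds subspaces outside which the features point in many directions. Lemma~\ref{lem:rotate} bounds the effect of rotating such features. Put $e_i=\hat a_i-a_i$ and $J=\lceil\log_2\tau^{-2}\rceil$. The condition $\|\hat A-A\|\le\tau$ says that $\frac1t\sum_ie_ie_i^\T\preceq\tau^2\,\mathrm{Id}$.

\begin{lemma}\label{lem:radial}
Let $U$ be a subspace of dimension at most $D$, where $D\ge1$. Put $s_i=\|U^\perp a_i\|$ and $\hat s_i=\|U^\perp\hat a_i\|$. Then
\[
\frac1t\sum_i\bigl(\|Ue_i\|+|\hat s_i-s_i|\bigr)\le C\tau\sqrt{DJ}.
\]
\end{lemma}

\begin{proof}
The first term is handled by $\frac1t\sum_i\|Ue_i\|^2\le\tau^2D$. For the second, round $\max\{s_i,\tau\}$ up to a number of the form $2^j\tau$ with $j\ge0$. This divides the indices into at most $J+1$ groups. Fix a group $I$, with rounded value $\bar s$.

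Let $X=[a_i]_{i\in I}$ and $\hat X=[\hat a_i]_{i\in I}$. Let $H$ be the orthogonal projection of $\R^I$ onto the row space of $UX$, which has dimension at most $D$. Let $b_i$ and $\hat b_i$ be the columns of $X(\mathrm{Id}-H)$ and $\hat X(\mathrm{Id}-H)$. Since $UX(\mathrm{Id}-H)=0$,
\begin{equation}\label{eq:resid}
\sum_{i\in I}\|b_i\|^2=\|U^\perp X(\mathrm{Id}-H)\|_F^2\le|I|\,\bar s^2 .
\end{equation}
Let $R$ be the span of $U$ and the columns of $XH$ and $\hat XH$. Its dimension is at most $3D$, and $R^\perp a_i=R^\perp b_i$. Therefore
\begin{equation}\label{eq:three}
s_i^2=\|(R-U)a_i\|^2+\|b_i\|^2-\|Rb_i\|^2 ,
\end{equation}
and the same identity holds with hats.

Apply \eqref{eq:close} with $u$ equal to $\sqrt t$ times the $i$th column of $H$, extended by zeros, so that $\|u\|^2=tH_{ii}$. Together with the triangle inequality, this shows that each of the three norms in \eqref{eq:three} differs from its hatted version by at most
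\[
\epsilon_i=\max\bigl\{\|Re_i\|,\ \tau(1+\sqrt{tH_{ii}}),\ \|R(\hat b_i-b_i)\|\bigr\}.
\]
We have $\|\hat X-X\|\le\tau\sqrt t$ and $\sum_iH_{ii}\le D$. Hence $\sum_{i\in I}\epsilon_i^2\le(3+4+3)\,\tau^2tD$. Identity \eqref{eq:three} now gives
\[
|\hat s_i^2-s_i^2|\le\epsilon_i(2s_i+4\|b_i\|+3\epsilon_i).
\]
If $|\hat s_i-s_i|>\epsilon_i$, then $\hat s_i+s_i\ge\max\{s_i,\epsilon_i\}\ge\bar s/2$, and we may divide by $\hat s_i+s_i$. So in all cases
\[
|\hat s_i-s_i|\le\epsilon_i\,(5+8\|b_i\|/\bar s).
\]
By Cauchy--Schwarz and \eqref{eq:resid}, the sum over $I$ is at most $C\tau\sqrt{tD|I|}$. Finally, the sum of $\sqrt{|I|}$ over the groups is at most $\sqrt{(J+1)t}$.
\end{proof}

\begin{lemma}\label{lem:pin}
There are subspaces $\{0\}=U_0\subseteq U_1\subseteq\dots\subseteq U_J$ with $\dim U_j\le CJ2^j$ and
\begin{equation}\label{eq:pin}
\frac1t\sum_i\frac{(U_j^\perp a_i)(U_j^\perp a_i)^\T}{\|U_j^\perp a_i\|^2+\tau^2}\preceq2^{-j}\,\mathrm{Id}.
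\end{equation}
\end{lemma}

\begin{proof}
For $j=0$ the matrix has trace at most one. For $j\ge1$, start from $U=U_{j-1}$. As long as the matrix formed with $U$ has an eigenvalue above $2^{-j}$, add a corresponding unit eigenvector $v\in U^\perp$ to $U$. Since $\log(1-x)\le-x$, the potential $\frac1t\sum_i\log(\|U^\perp a_i\|^2+\tau^2)$ then falls by at least
\[
\frac1t\sum_i\frac{\langle v,a_i\rangle^2}{\|U^\perp a_i\|^2+\tau^2}>2^{-j}.
\]
The potential stays between $\log\tau^2$ and $\log2$. So at most $2^j\log(2/\tau^2)$ vectors are added in the first $j$ stages together.
\end{proof}

We use the geometric Brascamp--Lieb inequality \cite{ball,barthe} in its Gaussian form. Let $g$ be a standard Gaussian vector, let $\Pi_\alpha$ be orthogonal projections, and let $c_\alpha>0$ satisfy $\sum_\alpha c_\alpha\Pi_\alpha\preceq\mathrm{Id}$. Then, for nonnegative functions $F_\alpha$,
\begin{equation}\label{eq:bl}
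\E\prod_\alpha F_\alpha(\Pi_\alpha g)^{c_\alpha}\le\prod_\alpha\bigl(\E F_\alpha(\Pi_\alpha g)\bigr)^{c_\alpha}.
\end{equation}
The usual statement has $\sum_\alpha c_\alpha\Pi_\alpha=\mathrm{Id}$. The version above follows by adding rank-one projections with $F_\alpha\equiv1$.

\begin{lemma}\label{lem:rotate}
Let $y_i=\varrho_iu_i$, with $\varrho_i\ge0$ and $\|u_i\|=1$, and let $y_i'=y_i+w_i$ also have norm $\varrho_i$. Suppose that, for some $\mu>0$,
\[
\frac1t\sum_i\bigl(w_iw_i^\T+\|w_i\|^2u_iu_i^\T\bigr)\preceq\mu\,\mathrm{Id}.
\]
If the $\Phi_i$ are $1$-Lipschitz and $G$ has divergence at most $K$ from the standard Gaussian law, then
\[
\E\,\frac1t\sum_i\bigl|\Phi_i(Gy_i')-\Phi_i(Gy_i)\bigr|^2\le C\Bigl(\mu K+\frac1t\sum_i\|w_i\|^2\Bigr).
\]
\end{lemma}

\begin{proof}
We begin with the rotation argument of \cite{pisier}. Let $g,g'$ be independent standard Gaussian vectors, and put $g_\beta=g\cos\beta+g'\sin\beta$. For a smooth $1$-Lipschitz $\Phi$,
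\[
\frac{\Phi(\varrho g_\vartheta)-\Phi(\varrho g)}{\varrho\vartheta}=\frac1\vartheta\int_0^\vartheta\langle\nabla\Phi(\varrho g_\beta),\dot g_\beta\rangle\,d\beta .
\]
Given $g_\beta$, the integrand is a centered Gaussian of variance at most one. Jensen's inequality yields
\begin{equation}\label{eq:pisier}
\E\exp\frac{(\Phi(\varrho g_\vartheta)-\Phi(\varrho g))^2}{4\varrho^2\vartheta^2}\le\sqrt2 .
\end{equation}
By approximation this holds for all $1$-Lipschitz $\Phi$.

Write $\E_0$ for the expectation when $G$ is standard Gaussian. We express each difference $\Phi_i(Gy_i')-\Phi_i(Gy_i)$ through at most two variables $Y_\alpha$. Each $Y_\alpha$ will be a function of $G\Pi_\alpha$ for a projection $\Pi_\alpha$, and will satisfy $\E_0\exp(Y_\alpha^2/(10v_\alpha))\le2$ for some $v_\alpha\le\|w_i\|^2$. Indices with $w_i=0$ can be ignored. We drop the index $i$ and let $\vartheta$ be the angle between $y$ and $y'$.

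If $\vartheta\le\pi/2$, use the difference itself, with $v=\|w\|^2$ and $\Pi$ the plane of $y$ and $y'$. The moment bound follows from \eqref{eq:pisier} and $\varrho\vartheta\le\frac\pi2\|w\|$. The vector $w_\perp=w-\langle w,u\rangle u$ has norm $\|w\|\cos(\vartheta/2)\ge\|w\|/\sqrt2$. Hence
\[
v\Pi\preceq\|w\|^2uu^\T+2w_\perp w_\perp^\T\preceq5\bigl(ww^\T+\|w\|^2uu^\T\bigr).
\]

If $\vartheta>\pi/2$, then $\varrho\le\|w\|$. The variables $\Phi(Gy)$ and $\Phi(Gy')$ have the same mean under $\E_0$. Use their two centered versions, each with $v=\varrho^2$ and with the line through $y$ or $y'$. The moment bounds follow from \eqref{eq:pisier} at angle $\pi/2$ and Jensen's inequality. The two matrices $v\Pi$ add up to
\[
yy^\T+y'y'^\T\preceq3\bigl(ww^\T+\|w\|^2uu^\T\bigr).
\]

Thus the weights $c_\alpha=v_\alpha/(5\mu t)$ satisfy $\sum_\alpha c_\alpha\Pi_\alpha\preceq\mathrm{Id}$. Apply \eqref{eq:bl} in the space of matrices, with the projections $G\mapsto G\Pi_\alpha$. It gives
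\[
\E_0\exp\Bigl(\frac1{50\mu t}\sum_\alpha Y_\alpha^2\Bigr)\le2^{\sum_\alpha c_\alpha}.
\]
By \eqref{eq:dv}, $\E\frac1t\sum_\alpha Y_\alpha^2\le50\mu K+\frac{10}t\sum_\alpha v_\alpha$. The sum of the squared differences is at most $2\sum_\alpha Y_\alpha^2$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:layer}]
Take the subspaces of Lemma~\ref{lem:pin}, and put $s_{ij}=\|U_j^\perp a_i\|$ and $\hat s_{ij}=\|U_j^\perp\hat a_i\|$. Let $\bar\tau=CJ^2\tau/\delta$. By Lemma~\ref{lem:radial}, Markov's inequality and a union bound over $j$, the set $I$ of indices satisfying
\begin{equation}\label{eq:good}
\|U_je_i\|+|\hat s_{ij}-s_{ij}|\le\bar\tau\,2^{j/2}\qquad\text{for all }0\le j\le J
\end{equation}
has size at least $(1-\delta)t$. From now on $i\in I$. Taking $u=0$ in \eqref{eq:close} shows that $\|\hat a_i\|\le3/2$.

\emph{A path from $a_i$ to $\hat a_i$.} If $s_{ij}\ge\tau$, put
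\[
u_{ij}=U_j^\perp a_i/s_{ij},\qquad c_{ij}=U_j\hat a_i+\hat s_{ij}u_{ij}.
\]
Otherwise put $u_{ij}=0$ and $c_{ij}=\hat a_i$. Also put $c_{i,J+1}=\hat a_i$. By \eqref{eq:pin},
\begin{equation}\label{eq:spread}
\frac1t\sum_{i\in I}u_{ij}u_{ij}^\T\preceq2^{1-j}\,\mathrm{Id}.
\end{equation}
If $s_{ij}\ge\tau$, then $c_{ij}-a_i=U_je_i+(\hat s_{ij}-s_{ij})u_{ij}$. If $s_{ij}<\tau$, then $c_{ij}-a_i=e_i$, and $\|e_i\|\le\|U_je_i\|+|\hat s_{ij}-s_{ij}|+2\tau$. For $j=J+1$ we have $\|e_i\|\le3\le3\tau2^{J/2}$. With \eqref{eq:good} and \eqref{eq:spread}, these facts give, for $0\le j\le J+1$,
\begin{equation}\label{eq:path}
\|c_{ij}-a_i\|\le3\bar\tau\,2^{j/2},\qquad\frac1t\sum_{i\in I}(c_{ij}-a_i)(c_{ij}-a_i)^\T\preceq7\bar\tau^2\,\mathrm{Id}.
\end{equation}

\emph{The step from $a_i$ to $c_{i0}$.} For a unit vector $v$, inequality \eqref{eq:dv} with $X=\|Gv\|^2/4$ gives $\E\|Gv\|^2\le4K+2h$. By \eqref{eq:path}, the mean squared change of $\Phi_i$ in this step is at most $C\bar\tau^2(h+K)$.

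\emph{The step from $c_{ij}$ to $c_{i,j+1}$, for $0\le j\le J$.} The numbers $s_{ij}$ do not increase with $j$, so the step is trivial when $s_{ij}<\tau$. Otherwise both vectors have norm $\|\hat a_i\|$ and projection $U_j\hat a_i$ on $U_j$. Their components in $U_j^\perp$ are therefore $y_i=\hat s_{ij}u_{ij}$ and a vector $y_i+w_i$ of the same norm, where $w_i=c_{i,j+1}-c_{ij}$. We have $\|w_i\|\le3$. By \eqref{eq:path}, also $\|w_i\|\le8\bar\tau2^{j/2}$. Combining \eqref{eq:spread} and \eqref{eq:path} gives
\[
\frac1t\sum_{i\in I}\bigl(w_iw_i^\T+\|w_i\|^2u_{ij}u_{ij}^\T\bigr)\preceq(28+128)\,\bar\tau^2\,\mathrm{Id}.
\]
Condition on $GU_j$. Apply Lemma~\ref{lem:rotate} to the restriction of $G$ to $U_j^\perp$ and to the functions $z\mapsto\Phi_i(GU_j\hat a_i+z)$. By the chain rule, the conditional divergence has expectation at most $K$. So the mean squared change in this step is at most $C(\bar\tau^2K+1)\le C\bar\tau^2(h+K)$, where we used $\tau^2h\ge1$.

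The triangle inequality in $L_2$ over the $J+2$ steps gives the bound $CJ\bar\tau\sqrt{h+K}$, as claimed.
\end{proof}

\section{Proof of Theorem~\ref{thm:width}}\label{app:width}

We first show that sampled neurons form a close family. We then define the narrow network and bound its divergence and its error.

Put $p=m/h$. A \emph{mask} is a diagonal $h\times h$ matrix $T$ whose diagonal entries are independently $p^{-1/2}$ with probability $p$ and $0$ otherwise. Let $\tau=C\lambda^{3/2}/\sqrt m$, with a sufficiently large constant. If $\tau>1/2$, the error threshold in the theorem exceeds $\rho\ge|f_\theta|$, and we may take $\hat f=0$ with $\pi$ the point mass at zero. So assume $\tau\le1/2$. We regard $\R^h$ as a subspace of $\R^{h+t}$.

We need the matrix Bernstein inequality \cite{tropp}. If $X_j$ are independent, centered, symmetric $D\times D$ matrices with $\|X_j\|\le R$ and $\|\sum_j\E X_j^2\|\le R$, then
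\[
\Pr\Bigl(\Bigl\|\sum_jX_j\Bigr\|\ge\epsilon\Bigr)\le2D\exp\Bigl(-\frac{\epsilon^2}{2R(1+\epsilon/3)}\Bigr).
\]

\begin{lemma}\label{lem:sample}
Let $a_1,\dots,a_t\in\R^h$ satisfy $\|a_i\|_\infty\le h^{-1/2}$. With probability at least $1-1/(100L)$ over the mask $T$, there is a linear isometry $O:\R^h\to\R^{h+t}$ such that $(a_i)$ and $(OTa_i)$ are $\tau$-close.
\end{lemma}

\begin{proof}
Fix $i$ and let $B=[a_i,A]$. Its rows $b_j$ satisfy $\|b_j\|^2\le2/h$. Put $\Sigma=B^\T B\preceq2\,\mathrm{Id}$ and $\hat\Sigma=B^\T T^2B$. For $u>0$, let $v_j=(\Sigma+u^2)^{-1/2}b_j$. Then
\[
(\Sigma+u^2)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+u^2)^{-1/2}=\sum_j(T_{jj}^2-1)v_jv_j^\T .
\]
Since $\sum_jv_jv_j^\T\preceq\mathrm{Id}$, the Bernstein inequality applies with $R=2/(mu^2)$. Let $\tau_0=C\sqrt{\lambda/m}$. For $u\ge2\tau_0$, the sum has norm at most $\tau_0/u$, except with probability $2(t+1)e^{-m\tau_0^2/5}$.

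Take a union bound over $i$ and over the values $u=2^j\tau_0\le4$ with $j\ge1$. Intermediate values of $u$ cost a factor of two, and $\Sigma/u+u\,\mathrm{Id}$ increases with $u$ for $u\ge2$. So, with $\tau_1=2\tau_0$ and with the required probability,
\begin{equation}\label{eq:spectral}
\pm(\hat\Sigma-\Sigma)\preceq\tau_1(\Sigma/u+u\,\mathrm{Id})\qquad\text{for all }i\text{ and all }u\ge\tau_1 .
\end{equation}
For a unit vector $v$, take $u=\max\{\|Bv\|,\tau_1\}$. Then $|\,\|TBv\|^2-\|Bv\|^2|\le2\tau_1u$, which implies $|\,\|TBv\|-\|Bv\|\,|\le2\tau_1$. This proves \eqref{eq:close} for every isometry $O$.

Now let $\Sigma=A^\T A$ and $\hat\Sigma=A^\T T^2A$. They are principal submatrices of the earlier ones, so they satisfy \eqref{eq:spectral}. The integral formula for the square root gives
\[
\Sigma^{1/2}-\hat\Sigma^{1/2}=\frac2\pi\int_0^\infty u^2\bigl[(\hat\Sigma+u^2)^{-1}-(\Sigma+u^2)^{-1}\bigr]\,du .
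\]
The integrand always has norm at most one. For $u\ge2\tau_1$, the matrix $\hat\Sigma+u^2$ lies between $(1\pm\tau_1/u)(\Sigma+u^2)$, so the norm is at most $2\tau_1/u$. For $u\ge1$ it is at most $\|\hat\Sigma-\Sigma\|/u^2\le2\tau_1/u^2$. Therefore
\[
\|\Sigma^{1/2}-\hat\Sigma^{1/2}\|\le C\tau_1\log(2/\tau_1)\le\tau .
\]
In $\R^{h+t}$ there are polar decompositions $A=V\Sigma^{1/2}$ and $TA=\hat V\hat\Sigma^{1/2}$, where $V$ and $\hat V$ have $t$ orthonormal columns. Let $O$ be the restriction to $\R^h$ of an orthogonal map that sends $\hat V$ to $V$. Then $\|OTA-A\|\le\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
\emph{The narrow network.} Draw $\theta\sim Q$ and write $W_l=M_l+\sigma h^{-1/2}G_l$. Independently, draw masks $T_1,\dots,T_{L-1}$. For $2\le l\le L-1$, let $\bar G_l$ be $G_l$ with $t$ independent standard Gaussian columns appended. Set $z_{1,i}=W_1x_i$ and $a_{l,i}=\phi_h(z_{l,i})$, where for $2\le l\le L-1$
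\[
z_{l,i}=M_lT_{l-1}^2a_{l-1,i}+\sigma h^{-1/2}\hat G_lT_{l-1}a_{l-1,i},\qquad\hat G_l=\bar G_lO_{l-1}.
\]
Here $O_{l-1}$ is the isometry of Lemma~\ref{lem:sample} for $(a_{l-1,i})_i$ and $T_{l-1}$, chosen as a measurable function of these. If no such isometry exists, we use the inclusion map. The lemma applies because $T_{l-1}$ is independent of $(a_{l-1,i})_i$. Finally, put $\hat f_i=W_LT_{L-1}^2a_{L-1,i}$.

\emph{The divergence.} Put $\hat G_1=G_1$. Let $Z_l$ consist of $T_l$ and the rows of $\hat G_l$ that $T_l$ keeps. For $l=L-1$, include the kept entries of $G_L$ as well. By induction, $T_la_{l,i}$ is a function of $Z_1,\dots,Z_l$. So $\hat f$ is a function of $Z=(Z_1,\dots,Z_{L-1})$, and this function does not depend on $Q$. As the reference law of $Z$, take independent masks and independent standard Gaussian entries. Let $\pi$ be the resulting law of $\hat f$.

Let $g_{lj}$ be the $j$th row of $G_l$, with the $j$th entry of $G_L$ attached when $l=L-1$. Order these blocks by $l$ and then by $j$. Let $K_{lj}$ be the expected divergence of $g_{lj}$, given all earlier blocks, from the standard Gaussian law. The chain rule gives $\sum_{l,j}K_{lj}=\KL(Q\|P)$.

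Let $\mathcal H_{l-1}$ consist of the matrices, appended columns and masks of the layers before $l$. It determines $Z_1,\dots,Z_{l-1}$ and $O_{l-1}$. Multiplication by $O_{l-1}$ maps standard Gaussian rows to standard Gaussian rows, and the appended columns add no divergence. By data processing, the divergence of $Z_l$ given $\mathcal H_{l-1}$ is at most that of the kept blocks $g_{lj}$, averaged over the mask.

By convexity, further conditioning can only increase an expected divergence from a fixed reference law. The chain rule therefore bounds the expected divergence of the kept blocks by the sum of $K_{lj}$ over the kept $j$. Its average over the mask is $p\sum_jK_{lj}$. The same two facts, applied to $Z_1,\dots,Z_{L-1}$, bound the divergence of $Z$ by $p\sum_{l,j}K_{lj}\le pK$. Data processing gives the claim for $\hat f$.

\emph{The error.} Let $\Psi_l(z)=W_L\phi_h(\cdots W_{l+1}\phi_h(z))$ be the part of the original network after layer $l$. It depends only on $W_{l+1},\dots,W_L$ and is $\rho^L$-Lipschitz. We have $f_\theta(x_i)=\Psi_1(z_{1,i})$ and $\Psi_{l-1}(z_{l-1,i})=\Psi_l(W_la_{l-1,i})$. Hence
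\begin{equation}\label{eq:telescope}
f_\theta(x_i)-\hat f_i=\sum_{l=2}^{L-1}\bigl[\Psi_l(W_la_{l-1,i})-\Psi_l(z_{l,i})\bigr]+W_L(\mathrm{Id}-T_{L-1}^2)a_{L-1,i}.
\end{equation}
If a mask $T$ is independent of a matrix $M$ and of a vector $a$ with $\|a\|_\infty\le h^{-1/2}$, then
\begin{equation}\label{eq:maurey}
\E_T\|M(\mathrm{Id}-T^2)a\|^2=\frac{1-p}{p}\sum_ja_j^2\|M_{\cdot j}\|^2\le\frac{\|M\|_F^2}m .
\end{equation}
So the last term of \eqref{eq:telescope} has mean absolute value at most $\rho/\sqrt m$.

Consider the $l$th bracket, and abbreviate $a_i=a_{l-1,i}$, $T=T_{l-1}$ and $O=O_{l-1}$. Replacing $M_la_i$ by $M_lT^2a_i$ costs at most $\rho^L\sqrt{k/m}$ in mean absolute value, by \eqref{eq:maurey}. What remains is
\[
\Phi_i(\bar G_la_i)-\Phi_i(\bar G_lOTa_i),\qquad\text{where }\ \Phi_i(y)=\Psi_l\bigl(M_lT^2a_i+\sigma h^{-1/2}y\bigr).
\]
Condition on $\mathcal H_{l-1}$ and on $W_{l+1},\dots,W_L$. This fixes both families of vectors and the functions $\Phi_i$, which are $\rho^L\sigma h^{-1/2}$-Lipschitz. Since $P$ is a product measure, the chain rule shows that the conditional divergence of $\bar G_l$ has expectation at most $K$.

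On the event of Lemma~\ref{lem:sample}, apply Theorem~\ref{thm:layer} with $\delta=1/(100L)$, and exclude the indices outside its set $I$. Off that event, exclude all indices. We have $\tau\ge h^{-1/2}$ and $\log(1/\tau)\le\lambda$. By Jensen's inequality, for a uniformly random $i$, the remaining difference times the indicator that $i$ is not excluded has mean absolute value at most
\[
CL\rho^L\sigma\lambda^3\tau\sqrt{1+K/h}\le CL\rho^L\lambda^{9/2}\sqrt{\sigma^2\kappa/m}.
\]

A random index is excluded in some layer with probability at most $2/100$. Summing over the layers, the other indices contribute at most $CL^2\rho^L\lambda^{9/2}\sqrt{(1+k+\sigma^2\kappa)/m}$ to the mean of $|f_\theta(x_i)-\hat f_i|$. Take the constant in $\Gamma$ to be twenty times this one. Markov's inequality then bounds the probability in the theorem by $2/100+1/20<1/10$.
\end{proof}

\end{document}
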